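# Uniqueness of CT reconstruction from rays crossing at most one metal via hidden ellipses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent weighted variational model for metal artifact reduction discards the rays that cross two metals, rather than the whole metal trace. We ask whether the remaining rays still determine the image, and we settle the question for three convex metals of arbitrary shape. Uniqueness among compactly supported distributions fails if and only if there is an ellipse, possibly a single point, all of whose tangents meet two metals. Three discs that no line separates always leave part of the tissue undetermined. For equal discs of radius $r$ centred at the vertices of an equilateral triangle, uniqueness holds exactly when the side exceeds $4r/\sqrt3$. For metals placed like the excircles of a triangle, it holds exactly when the cevians through the contact points are not concurrent. An example with twelve metals shows that ellipses do not decide the question for an arbitrary number of metals.

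## 1. Introduction

Metal implants make X-ray computed tomography (CT) data inconsistent with the linear Radon model. Many methods for metal artifact reduction therefore declare part of the sinogram missing. Interpolation methods [1, 2] give up every ray that touches a metal. Wang et al. [3] give up much less: their weight vanishes only on the most attenuated rays and on the set $O_m$ of rays crossing two different metals.

The phantoms of [3] contain two metals each. Two disjoint convex metals leave an open range of views free of $O_m$, so limited-angle uniqueness [4] applies. With three metals, every view may be damaged. This raises the question studied here:

*When do the rays that cross at most one metal determine the image?*

One line of earlier work describes singularities. Beam-hardening streaks are located and quantified in [5, 6], and the artifacts of incomplete data in [7]. These results do not decide uniqueness. A second line consists of support theorems [8, 9], which use connected families of measured lines that start outside the support. Three metals can enclose a triangle that no such family enters (section 5.2).

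Ellipses appear in the work of Boman [10] on Radon transforms supported on the tangents of a convex curve. The closest result is Hägg's ellipse criterion for the planar interior problem [11]. He converts the moment conditions into a family of self-adjoint operators and obtains the ellipse from a two-dimensional compression. We borrow both ideas. A related Hilbert-space argument for measures on the torus is due to Bergqvist [12]. In the interior problem, all lines through an open convex set are measured. Here a discarded ray may pass through every point of the plane, and the useful rays form three separate bundles through the gaps between the metals. The main work is to connect these bundles across the missing data.

Our contributions are the following.

- We give a necessary and sufficient geometric condition for uniqueness with three convex metals, without any smoothness assumption.
- We evaluate the condition for discs and for metals escribed to a triangle. Three metals that no line separates can still allow uniqueness, but never when they are circular.
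- We construct twelve metals for which uniqueness fails although no ellipse is responsible.

Section 2 collects the tools and section 3 states the results. The criterion is proved in section 4 and the examples are treated in section 5. Section 6 concludes, and the longer proofs of the lemmas are in the appendices.

## 2. Preliminaries

### 2.1. The weighted model and its null images

The model of [3] is
$$\min_{0\le u\le c}\ \frac1{2\lambda}\|W\odot(\mathcal Pu-Y)\|^2+\|\nabla u\|_1-\alpha\|\nabla u\|_{2,1}.$$
Here $\mathcal P$ is the Radon transform, and $W$ vanishes on $O_m$ and on a threshold set $O_t$. We work with the continuous transform and with $O_m$, the part of the mask fixed by the geometry. Our nonuniqueness results remain valid for $O_m\cup O_t$. The uniqueness results apply when $O_t\subset O_m$.

Put $\omega_\theta=(\cos\theta,\sin\theta)$ and $\omega_\theta^\perp=(-\sin\theta,\cos\theta)$. Let $\mathcal A$ be the three-dimensional space of real affine functions on $\mathbb R^2$. We identify the oriented line $(\theta,s)$ with the positive multiples of $x\cdot\omega_\theta-s$.

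The *metals* $D_1,\dots,D_N$ are pairwise disjoint nonempty compact convex sets, and $O_m$ is the compact set of lines meeting at least two of them. All other lines are *retained*. Nonzero constants in $\mathcal A$ also count as retained.

**Definition 1.** A *null image* is a nonzero compactly supported distribution $u$ with $\operatorname{supp}\mathcal Pu\subset O_m$.

The retained rays determine the image exactly when there is no null image. Mollifying a null image at a small scale $\varepsilon$ gives a smooth null image for the closed $\varepsilon$-neighbourhoods of the metals.

### 2.2. Ellipses and quadratic forms

An *ellipse* is the image $E$ of the closed unit disc under a map $x\mapsto x_0+Mx$. Singular $M$ is allowed, so segments and points are degenerate ellipses. A *tangent* is a supporting line. The tangents are the nontrivial zeros of the quadratic form
$$q_E(\varphi)=\max_E\varphi\cdot\min_E\varphi=\varphi(x_0)^2-|M^T\nabla\varphi|^2 .$$
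By the Cauchy–Schwarz inequality, its polar form satisfies
$$q_E(\varphi,\psi)\ge0\quad\text{if }\varphi,\psi\ge0\text{ on }E.\tag{2.1}$$

By completing the square, every quadratic form on $\mathcal A$ with $q(1)=1$ can be written as
$$q(\varphi)=\varphi(x_0)^2-S(\nabla\varphi),\tag{2.2}$$
where $S$ is a quadratic form on $\mathbb R^2$. It comes from a nondegenerate ellipse exactly when $S$ is positive definite.

For example, take a triangle $V_1V_2V_3$ and numbers $b_k>0$. The form
$$b_1\varphi(V_2)\varphi(V_3)+b_2\varphi(V_3)\varphi(V_1)+b_3\varphi(V_1)\varphi(V_2)\tag{2.3}$$
has signature $(+,-,-)$ and is positive at $1$. Its zeros are the tangents of a nondegenerate ellipse inscribed in the triangle.

We also use a standard consequence of compactness and the separation theorem.

**(M)** Suppose that at each point of a compact convex set some member of $\Gamma\subset\mathcal A$ is negative. Then a finite positive combination of members of $\Gamma$ is negative on the whole set. Any prescribed members can be included, with small positive coefficients.

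### 2.3. Sinograms and pairs of self-adjoint operators

Let $X=(A,B)$ be bounded self-adjoint operators on a nonzero complex Hilbert space $H$. For $\varphi=a_0+a_1x_1+a_2x_2$, put $\varphi(X)=a_0I+a_1A+a_2B$. Let $\Sigma$ be the compact set of lines $\varphi$ for which $\varphi(X)$ is not invertible.

A unit vector $v$ gives a point $x_v=(\langle Av,v\rangle,\langle Bv,v\rangle)$, with $\langle\varphi(X)v,v\rangle=\varphi(x_v)$. The closure $G$ of the set of these points is convex, by the Toeplitz–Hausdorff theorem. The unit vectors of a two-dimensional subspace give an ellipse, by the elliptical range theorem [13].

Both $\min_G\varphi$ and $\max_G\varphi$ lie in the spectrum of $\varphi(X)$. By continuity:

**(F)** If $\Sigma\subset O_m$, then each of $\min_G\varphi$ and $\max_G\varphi$ has a constant nonzero sign on every convex set of retained functions.

**Lemma 2.1.** For Hermitian matrices $A,B$, there is a nonzero compactly supported distribution $u$ with $\operatorname{supp}\mathcal Pu\subset\Sigma$.

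*Proof.* This is the Weyl calculus of Anderson [14]. Put $\hat u(\xi)=\operatorname{tr}e^{-i(\xi_1A+\xi_2B)}$. This entire function is bounded by $Ce^{C|\operatorname{Im}\xi|}$, so $u$ has compact support by the Paley–Wiener–Schwartz theorem. By the Fourier slice theorem, $\mathcal Pu(\theta,\cdot)$ is the sum of the unit masses at the eigenvalues of $A\cos\theta+B\sin\theta$. ∎

For an ellipse $E$, take
$$\varphi(X)=\varphi(x_0)I+\begin{pmatrix}m_1&m_2\\ m_2&-m_1\end{pmatrix},\qquad m=M^T\nabla\varphi.\tag{2.4}$$
Then $G=E$, and $\Sigma$ is the set of tangents of $E$. For the unit disc, $\hat u=2\cos|\xi|$, and $u=-\pi^{-1}(1-|x|^2)^{-3/2}$ on $|x|<1$. Hence, for nondegenerate $E$, the image $u$ is nonzero throughout the interior of $E$.

**Lemma 2.2.** For every nonzero $u\in C_c^\infty(\mathbb R^2)$, there is a pair $X$ with $\Sigma\subset\operatorname{supp}\mathcal Pu$.

This is the construction used by Hägg [11] for the interior problem. Since we need it for a different set of lines, Appendix A gives a proof.

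## 3. The uniqueness criterion

### 3.1. Three convex metals

**Definition 2.** An ellipse is *hidden* if all its tangents belong to $O_m$. In particular, a point is hidden if every line through it meets two metals. Three metals are *interlocked* if no line strictly separates one of them from the other two.

**Theorem 3.1.** Three metals admit a null image if and only if some ellipse is hidden. If they are not interlocked, they admit a null image if and only if some point is hidden.

Hidden ellipses lie in the convex hull of the metals, so we can pass to limits:

**(L)** If the $\varepsilon$-neighbourhoods of the metals hide an ellipse (or a point) for arbitrarily small $\varepsilon$, then the metals themselves hide an ellipse (or a point).

Thus uniqueness for three metals survives a sufficiently small dilation of the metals.

### 3.2. Special configurations

Below, $\{i,j,k\}=\{1,2,3\}$.

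**Theorem 3.2.** Three discs admit a null image if and only if they are interlocked or hide a point. Interlocked discs have a null image that is nonzero on an open set outside the metals.

Let $T=V_1V_2V_3$ be a triangle with barycentric coordinates $\beta_k$ and side lines $\ell_k=\{\beta_k=0\}$. Call three metals *escribed* to $T$ if each $D_k$:

- lies in $\{\beta_k\le0,\ \beta_i\ge0,\ \beta_j\ge0\}$;
- meets both $\ell_i$ and $\ell_j$;
- meets $\ell_k$ in a single point $P_k$, interior to the side $V_iV_j$.

The three excircles are an example.

**Theorem 3.3.** Escribed metals are interlocked. They admit a null image if and only if the three lines $V_kP_k$ are concurrent.

**Theorem 3.4.** There are twelve metals with nonempty interiors that admit a null image but hide no ellipse.

## 4. Uniqueness analysis

A hidden ellipse gives a null image by Lemma 2.1 and (2.4). For the converse, we first work under the following assumption.

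**Assumption 1.** There are three metals, a smooth null image exists, and no point is hidden.

Fix the pair $X$ from Lemma 2.2, so that $\Sigma\subset O_m$. Apply (F) to the set of functions negative on $D_i\cup D_j$, which contains $-1$. All these functions are then negative on $G$, so
$$G\subset\operatorname{conv}(D_i\cup D_j)\qquad(i\ne j).\tag{4.1}$$

The rays through the gaps are described by the nonempty open convex cones
$$K_{ij}=\{\varphi\in\mathcal A:\ \varphi>0\text{ on }D_i,\ \varphi<0\text{ on }D_j\}=-K_{ji}.$$
Let $\mathcal K$ be their union. A line is retained exactly when it lies in $\mathcal K$ or misses some $\operatorname{conv}(D_i\cup D_j)$. Consequently,
$$\text{a line that meets }G\text{ and is not in }\mathcal K\text{ belongs to }O_m.\tag{4.2}$$

Arrange the cones in the cycle
$$K_{12},\ K_{13},\ K_{23},\ K_{21},\ K_{31},\ K_{32}.$$
Consecutive cones, called *neighbours*, share their first or their second index. Opposite cones are negatives of each other.

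### 4.1. Connecting the bundles

**Lemma 4.1.** Under Assumption 1:

1. For neighbours $K,K'$, in either order, there are $\varphi\in K$ and $\psi\in K'$ with $\varphi<\psi$ on $G$.
2. Every member of $\mathcal K$ takes both signs on $G$.
3. The metals are interlocked, and lines from neighbouring cones are never parallel.

The proof is in Appendix B. The next lemma says that a line of $\Sigma$ can be turned, within $\Sigma$, about a point close to its chord in $G$.

**Lemma 4.2.** Let $(\theta,s)\in\Sigma$, and let $[t_-,t_+]$ be the range of $x\cdot\omega_\theta^\perp$ on $G\cap\{x\cdot\omega_\theta=s\}$. For each $\varepsilon>0$ and all sufficiently small $|h|$, there is $t\in[t_--\varepsilon,t_++\varepsilon]$ such that
$$(\theta+h,\ s\cos h+t\sin h)\in\Sigma .$$

This is proved in Appendix C. It lets us show that certain discarded rays lie outside $\Sigma$.

**Lemma 4.3.** Under Assumption 1, let $\varphi$ and $\psi$ lie in the same cone or in neighbouring cones, with $\varphi<\psi$ on $G$. Then $(1-t)\varphi(X)+t\psi(X)$ is invertible for $0\le t\le1$.

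The proof is in Appendix D.

### 4.2. Construction of the ellipse

**Lemma 4.4.** Under Assumption 1, any three lines of $\mathcal K$ are met by a common ellipse contained in $G$.

A Helly-type argument passes from three lines to all of them.

**Lemma 4.5.** Under Assumption 1, there is a quadratic form $q$ on $\mathcal A$ such that $q(1)=1$, $q\le0$ on $\mathcal K$, and $q(\varphi)\ge0$ whenever $\varphi>0$ on $G$.

These two lemmas are proved in Appendices E and F.

*Proof of Theorem 3.1.* Suppose first that Assumption 1 holds, and write the form of Lemma 4.5 as in (2.2). The set $\mathcal K$ is open and $t\mapsto q(\psi+t)$ is strictly convex, so in fact $q<0$ on $\mathcal K$. In particular, $S$ takes a positive value.

Suppose that $S$ is not positive definite. Then $S=l_1^2-l_2^2$ for linear forms $l_1,l_2$, and $\{q<0\}=\Gamma\cup(-\Gamma)$, where
$$\Gamma=\Big\{\varphi:\ l_1(\nabla\varphi)>\sqrt{\varphi(x_0)^2+l_2(\nabla\varphi)^2}\Big\}$$
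is an open convex cone. No member of $\Gamma$ is negative on $G$, because such a function has $q\ge0$. By (M), there is $x\in G$ at which all members of $\Gamma$ are nonnegative. By openness they are all positive there. No line of $\mathcal K$ passes through $x$, so $x$ is hidden by (4.2). This contradicts Assumption 1.

Therefore $q=q_E$ for a nondegenerate ellipse $E$. A line missing $G$ has $q\ge0$ and so misses the interior of $E$. Hence $E\subset G$. Every tangent of $E$ meets $G$ and has $q=0$, so $E$ is hidden by (4.2).

We have shown that a smooth null image forces a hidden ellipse. By Lemma 4.1(3), it forces a hidden point if the metals are not interlocked.

For a general null image, mollify and apply this conclusion to the $\varepsilon$-neighbourhoods of the metals. For small $\varepsilon$ these are disjoint, and any strict separation by a line persists. Property (L) completes the proof. ∎

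**Corollary 4.1.** If two of three metals can each be strictly separated by a line from the other two, there is no null image.

*Proof.* Call these metals $D_1,D_2$. Then $K_{12}$ contains a function negative on $\operatorname{conv}(D_2\cup D_3)$ and a function positive on $\operatorname{conv}(D_1\cup D_3)$. A hidden point would lie in both hulls. Some convex combination of the two functions would vanish there, giving a retained line through it. So no point is hidden, and Theorem 3.1 applies. ∎

## 5. Examples

### 5.1. Circular metals

*Proof of Theorem 3.2.* By Theorem 3.1, only the interlocked case remains. Let $D_k$ have centre $c_k$ and radius $r_k>0$. The centres are not collinear, since otherwise an end disc could be separated from the others. Hence
$$y_k=\varphi(c_k)/r_k,\qquad z_k=y_i+y_j$$
are two coordinate systems on $\mathcal A$. A line meets $D_k$ exactly when $y_k^2\le|\nabla\varphi|^2$. Also, $z_k$ is a positive multiple of $\varphi(V_k)$, where
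$$V_k=\frac{r_jc_i+r_ic_j}{r_i+r_j}$$
is the internal centre of similitude of $D_i$ and $D_j$.

Define $a_k$ and $b_k$ by the identity
$$|\nabla\varphi|^2+y_1y_2+y_2y_3+y_3y_1=\sum_{n=1}^3 a_nz_n^2+q,\qquad q=b_1z_2z_3+b_2z_3z_1+b_3z_1z_2 .$$
Since $z_iz_j=y_k^2+y_1y_2+y_2y_3+y_3y_1$, we obtain
$$|\nabla\varphi|^2-y_k^2=\sum_{n=1}^3 a_nz_n^2+q-z_iz_j.\tag{5.1}$$

We claim that $a_k\ge0$ and $b_k>0$. On the plane $z_3=0$ we have $y_2=-y_1$ and
$$p:=a_1z_1^2+a_2z_2^2+b_3z_1z_2=|\nabla\varphi|^2-y_1^2 .$$
If $z_1z_2\ge0$, then $|y_3|\ge|y_1|$. In that case $p<0$ would give a line missing all three discs and separating $D_1$ from $D_2$, which is excluded. So $p\ge0$ whenever $z_1z_2\ge0$, and $a_1,a_2\ge0$.

The line through $V_3$ perpendicular to $c_1c_2$ misses $D_1$ and $D_2$, so it has $p<0$. For this line, $z_1z_2<0$ and $q=b_3z_1z_2<0$. Thus $b_3>0$, and the claim follows by symmetry.

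By (2.3), the zeros of $q$ are the tangents of an ellipse $E$ inscribed in $V_1V_2V_3$. For a tangent, the $z_k$ cannot all have the same strict sign, so at least two of the products $z_iz_j$ are nonpositive. By (5.1), the tangent meets the two corresponding discs. Hence $E$ is hidden.

The perpendicular line used above has $q<0$, so it crosses $E$. Thus $E$ lies in neither $D_1$ nor $D_2$, and by symmetry not in $D_3$. Being connected, $E$ has interior points outside all the metals. The null image given by (2.4) is nonzero there. ∎

Consider equal discs of radius $r$ centred at the vertices of an equilateral triangle of side $d>2r$. They are interlocked exactly when $\sqrt3\,d/2\le2r$, and otherwise Corollary 4.1 applies. Therefore
$$\text{the retained rays determine the image}\iff d>4r/\sqrt3 .$$

### 5.2. Escribed metals

*Proof of Theorem 3.3.* The metal $D_i$ meets $\ell_k$ beyond $V_j$, and $D_j$ meets it beyond $V_i$. Hence $P_k\in\operatorname{conv}(D_i\cup D_j)$ for every $k$, and the metals are interlocked.

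Suppose that the cevians meet at the point with barycentric coordinates $p_1,p_2,p_3>0$. Put $f_k=p_k\varphi(V_k)$, so that $\varphi(P_k)$ has the sign of $f_i+f_j$. By (2.3), the equation
$$f_1f_2+f_2f_3+f_3f_1=0$$
describes the tangents of an ellipse. If some $f_k$ vanishes, the tangent is a side line and meets all three metals.

Otherwise, up to sign and relabelling, $f_3>0>f_1,f_2$. Then $1/f_3=1/|f_1|+1/|f_2|$, so $\varphi(P_1)<0$ and $\varphi(P_2)<0$. Each of $D_1,D_2$ also contains a point on a side line beyond $V_3$, where $\varphi>0$. The tangent therefore meets both metals. The ellipse is hidden, and a null image exists.

Conversely, suppose that a null image exists. By Theorem 3.1 there is a hidden ellipse $E$. Properties (F) and (4.1) hold for the pair (2.4), with $G=E$. In particular, $E\subset T$.

For $t>0$ we have $\beta_k-t\beta_i\in K_{ik}$. These retained lines cover $T$, so no point of $T$ is hidden. The endpoints of a hidden segment are hidden, so $E$ is nondegenerate. Each cone $K_{ik}$ thus contains a line through an interior point of $E$. By (F),
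$$\min_E\varphi<0\qquad\text{for all }\varphi\in\mathcal K.\tag{5.2}$$

Take any $\eta\in\mathcal A$ with $\eta(P_3)<0<\eta(V_2)$. It is positive on $D_1\cap\ell_3$, so $\beta_3+\varepsilon\eta\in K_{13}$ for small $\varepsilon>0$. Apply (5.2) and let $\varepsilon\to0$. This shows that $E$ touches $\ell_3$, and that $\eta\le0$ at the unique contact point. Since $\eta$ is arbitrary, the contact point lies in $[V_1,P_3]$. The same argument with $K_{23}$ places it in $[P_3,V_2]$, so it equals $P_3$.

By symmetry, $E$ touches the three sides at $P_1,P_2,P_3$. An affine map turns $E$ into an incircle, whose contact cevians meet at the Gergonne point. ∎

For the excircles, the cevians meet at the Nagel point, in agreement with Theorem 3.2. Replacing one excircle by an escribed ellipse with a different contact point $P_k$ restores uniqueness.

This uniqueness cannot be obtained by moving retained lines in from outside. Each $\operatorname{conv}(D_i\cup D_j)$ contains $T$, and each line of $K_{ij}$ crosses the open segment $P_iP_j$. A retained line therefore either misses $T$ or crosses its interior, and no connected family contains lines of both kinds.

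### 5.3. Twelve metals

*Proof of Theorem 3.4.* Fix a triangle $V_1V_2V_3$, with indices modulo 3. Let $\varphi_{k,1},\varphi_{k,2},\varphi_{k,3}\in\mathcal A$ vanish at $V_k$ and take, at $(V_{k+1},V_{k+2})$, the values
$$(2,1),\qquad(-1,2),\qquad(-1,-3).\tag{5.3}$$
Their sum is zero. For small $\delta$ and $0<\rho<\delta/2$, place a triangle and three segments near each $V_k$:
$$\Delta_k=\{\varphi_{k,a}\ge-\delta/2\text{ for all }a\},\qquad S^\rho_{k,a}=\{\varphi_{k,a}=-\delta,\ \varphi_{k,b}\ge\rho\text{ for }b\ne a\}.$$
These twelve sets are disjoint. For small $\delta$, every line $\varphi_{k,a}=t$ with $-1/2\le t\le0$ meets at most one of them.

*No ellipse is hidden if $\delta$ is small, whatever $\rho$ is.* Otherwise, hidden ellipses converge along a sequence $\delta\to0$ to an ellipse whose tangents all pass through vertices. The limit must be $\{V_k\}$ or $[V_k,V_{k+2}]$ for some $k$. By (5.3), the numbers
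$$\min_E\varphi_{k,1},\qquad\min_E\varphi_{k,2},\qquad\max_E\varphi_{k,3}$$
tend to zero along the sequence. The corresponding level lines are tangents of $E$ and are not retained, so eventually all three numbers are positive. At a maximum point of $\varphi_{k,3}$ on $E$, all three functions are then positive. This is impossible, since they sum to zero. Fix such a small $\delta$.

*A null image exists if $\rho$ is small.* Write $f_k=\varphi(V_k)$. Define a symmetric $3\times3$ matrix $\varphi(X_\varepsilon)$ by
$$\varphi(X_\varepsilon)_{kk}=f_k+\varepsilon^2(f_{k+1}+f_{k+2}-2f_k),\qquad\varphi(X_\varepsilon)_{k,k+1}=\varepsilon(f_{k+2}-f_k).$$
This is linear in $\varphi$ and sends $1$ to $I$, so it defines a pair $X_\varepsilon$. Denote its set $\Sigma$ by $\Sigma_\varepsilon$.

Let $(f_k,f_{k+1},f_{k+2})=(0,v,w)$ with $vw\ne0$. By second-order perturbation, the eigenvalue near zero is
$$\varepsilon^2\Big(v+w-\frac{w^2}v-\frac{(v-w)^2}w\Big)+O(\varepsilon^3),\tag{5.4}$$
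locally uniformly in $(v,w)$. For the values (5.3), the bracket equals $3/2$, $1/2$ and $19/3$. All three are positive.

We claim that, for small $\varepsilon$, each line of $\Sigma_\varepsilon$ meets the interior of some $\Delta_k$ and strictly separates the endpoints of some $S^0_{k,a}$. By compactness, it suffices to check this for large $n$ along any convergent sequence $\chi_n\to\chi$ of lines with $\chi_n\in\Sigma_{\varepsilon_n}$ and $\varepsilon_n\to0$. The limit passes through some $V_k$, so $\chi_n$ eventually meets the interior of $\Delta_k$.

The segments $S^0_{k,a}$ are alternate sides of a hexagon symmetric about $V_k$. Its long diagonals lie on the lines $\varphi_{k,a}=0$. If $\chi$ is not one of these lines, it crosses one of the segments strictly, and eventually so does $\chi_n$.

Otherwise, normalize so that $\chi_n\to\varphi_{k,a}$. Then $-\chi_n(V_k)$ is the small eigenvalue associated with the function $\chi_n-\chi_n(V_k)$. By (5.4), $\chi_n(V_k)<0$ for large $n$. So $\chi_n$ is negative at one of the two hexagon vertices on $\varphi_{k,a}=0$. That vertex is an endpoint of some $S^0_{k,b}$, at whose other endpoint $\chi_n\to\delta>0$. This proves the claim.

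Fix such an $\varepsilon$. Since $\Sigma_\varepsilon$ is compact, the claim persists for some $\rho>0$. Thus $\Sigma_\varepsilon\subset O_m$, and Lemma 2.1 gives a null image. Finally, a small dilation gives the metals interior points and keeps the null image. By (L), it creates no hidden ellipse. ∎

## 6. Conclusions

Discarding the rays through two metals preserves uniqueness for two convex metals. For three, it destroys uniqueness exactly when an ellipse is hidden. This always happens for three interlocked discs, and the weighted fidelity term is then blind to a perturbation of the tissue between them. The ellipse criterion fails for twelve metals, and we do not know the smallest number for which it fails. Our results concern exact continuous data and make no claim about stability or discretization.

## Appendix A. Proof of Lemma 2.2

Let $g=\mathcal Pu$ and $d\mu=|g|\,d\theta\,ds$. Put $\zeta=e^{2i\theta}$ and $w=se^{i\theta}$, so that $\bar w=\bar\zeta w$. Let $\mathcal M$ be the closure of $\mathbb C[\zeta,w]$ in $L^2(\mu)$, and set $H=\mathcal M\ominus\zeta\mathcal M$.

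The moment $\int s^kg\,ds$ is a homogeneous polynomial of degree $k$ in $\omega_\theta$. Hence $\iint\zeta^jw^kg=0$ for $j\ge1$ and $k\ge0$, and so $\iint fg=0$ for all $f\in\zeta\mathcal M$. If $H=0$, then $\zeta^jw^k\in\zeta\mathcal M$ for all $j\in\mathbb Z$. All moments of $g$ would then vanish, contradicting $u\ne0$. So $H\ne0$.

The spaces $e^{in\theta}H$, $n\in\mathbb Z$, are mutually orthogonal. For even differences of $n$, this follows from the definition of $H$. For odd differences, it follows because $\mu$ and the members of $\mathcal M$ are invariant under $(\theta,s)\mapsto(\theta+\pi,-s)$.

For $h\in H$ and $f\in\mathcal M$ we have $\langle wh,\zeta^2f\rangle=\langle h,\zeta wf\rangle=0$. Therefore $wh=Fh+\zeta F'h$ with bounded operators $F,F'$ on $H$. The identity $\langle wh,\zeta h'\rangle=\langle h,wh'\rangle$ gives $F'=F^*$.

Identify $\bigoplus_ne^{in\theta}H$ with $L^2(S^1;H)$. This space is invariant under multiplication by $s$, which acts on it as
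$$X_\theta=e^{-i\theta}F+e^{i\theta}F^*=A\cos\theta+B\sin\theta,\qquad A=F+F^*,\quad B=i(F^*-F).$$

Let $(\theta_0,s_0)\notin\operatorname{supp}g$. Choose continuous functions with $a(\theta_0)=b(s_0)=1$ and $a(\theta)b(s)=0$ on $\operatorname{supp}g$. Then $a(\theta)b(X_\theta)=0$ almost everywhere, and by continuity everywhere. Thus $b(X_{\theta_0})=0$, so $s_0$ is not in the spectrum of $X_{\theta_0}$. ∎

## Appendix B. Proof of Lemma 4.1

(1) Consider the compact convex set
$$Z=\{x\in\operatorname{conv}(D_j\cup D_k):\ \psi(x)\ge0\text{ for all }\psi\in K_{jk}\},$$
which contains $D_j$. Since $K_{jk}$ is open, its members are strictly positive on $Z$. A line through a point of $Z$ can neither strictly separate $D_j$ from $D_k$ nor leave both strictly on one side. It therefore meets one of them. A point of $Z\cap D_i$ would be hidden, so $Z\cap D_i=\emptyset$.

Choose $\varphi$ positive on $D_i$ and negative on $Z$. Then $\varphi\in K_{ij}$. At every point of $\operatorname{conv}(D_j\cup D_k)$, either $\varphi$ or a member of $K_{jk}$ is negative. By (M) and (4.1), there is $\psi\in K_{jk}$ with $\varphi+\psi<0$ on $G$.

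The inequality $\varphi<-\psi$ proves (1) for $(K_{ij},K_{kj})$, and $\psi<-\varphi$ proves it for $(K_{jk},K_{ji})$. As $i,j,k$ vary, these are all the ordered pairs of neighbours.

(2) Otherwise, by a change of sign and openness, some member of a cone is negative on $G$. By (F), every member of that cone is. By (1) and (F), the same holds for its neighbours, and hence for all six cones. This is impossible, since $K_{ji}=-K_{ij}$.

(3) A function positive on $D_i$ and negative on $D_j\cup D_k$ would lie in $K_{ij}$ and be negative on $G$, contrary to (2). So the metals are interlocked.

Suppose that lines from neighbouring cones were parallel. In the projection along them, the interval of the shared metal would be disjoint from the other two intervals. The union of the three intervals would be disconnected, and some line would separate one metal from the other two. ∎

## Appendix C. Proof of Lemma 4.2

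Put $\chi=x\cdot\omega_\theta-s$ and $\eta=x\cdot\omega_\theta^\perp$. The chord is nonempty because $\chi(X)$ is not invertible. Separate each of the points $(0,t_++\varepsilon/2)$ and $(0,t_--\varepsilon/2)$ strictly from the compact convex set $(\chi,\eta)(G)$. This gives constants $\kappa_\pm$ with
$$t_--\varepsilon/2+\kappa_-\chi\ \le\ \eta\ \le\ t_++\varepsilon/2+\kappa_+\chi\quad\text{on }G .$$

Let $\tau=\tan h>0$ satisfy $\tau|\kappa_\pm|<1$. Suppose that $(\chi+\tau\eta)(X)$ has no spectrum in $[\tau(t_--\varepsilon),\tau(t_++\varepsilon)]$. Let $H_+$ and $H_-$ be its spectral subspaces above and below this interval. For unit vectors $v$,
$$(1+\tau\kappa_+)\chi(x_v)\ge\frac{\tau\varepsilon}2\quad(v\in H_+),\qquad(1+\tau\kappa_-)\chi(x_v)\le-\frac{\tau\varepsilon}2\quad(v\in H_-).$$
For $v=v_++v_-$ with $v_\pm\in H_\pm$, it follows that
$$\operatorname{Re}\langle\chi(X)v,\ v_+-v_-\rangle\ge\frac{\tau\varepsilon}4\|v\|^2 .$$
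The self-adjoint operator $\chi(X)$ is then bounded below in norm, hence invertible, a contradiction.

So $(\chi+\tau\eta-\tau t)(X)$ fails to be invertible for some $t$ in the required interval. The corresponding line is $(\theta+h,\ s\cos h+t\sin h)$. For $h<0$, replace $\eta$ by $-\eta$. ∎

## Appendix D. Proof of Lemma 4.3

Within one cone, the statement follows from convexity. For neighbours $K,K'$, Lemma 4.1(1) supplies a second pair ordered in the opposite way. It therefore suffices to treat two pairs $(\varphi_\pm,\psi_\pm)\in K\times K'$ with
$$\varphi_+<\psi_+,\qquad\varphi_->\psi_-\quad\text{on }G,$$
and to show that both segments avoid $\Sigma$. By Lemma 4.1(3), after exchanging the cones if necessary, we can lift angles to $\mathbb R$ so that $0<\theta'-\theta<\pi$ for all directions $\theta$ of $K$ and $\theta'$ of $K'$.

Let $y_\pm$ be the common zero of $\varphi_\pm$ and $\psi_\pm$, and let $I_\pm$ be the closed interval between their directions. In the $(\theta,s)$-plane, the segment from $\varphi_\pm$ to $\psi_\pm$ is the graph of
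$$\gamma_\pm(\theta)=y_\pm\cdot\omega_\theta,\qquad\theta\in I_\pm.$$
Write $I_+\cup I_-=[a,b]$. Each cone is the region between two continuous graphs over an interval of directions. We can thus extend $\gamma_\pm$ continuously to $[a,b]$, with graph in $K$ to the left of $I_\pm$ and in $K'$ to its right.

Suppose that $(\theta,\gamma_+(\theta))\in\Sigma$. Then $\theta$ is interior to $I_+$. Write a point of the chord in $G$ as $x=y_++\rho\,\omega_\theta^\perp$. The value $\varphi_+(x)$ is a negative multiple of $\rho$, and $\psi_+(x)$ is a positive multiple. Since $\varphi_+(x)<\psi_+(x)$, we get $\rho>0$. The same reasoning for $\gamma_-$ gives $\rho<0$. In the notation of Lemma 4.2,
$$\gamma_+'(\theta)<t_-\ \text{ at points of }\Sigma\text{ on }\gamma_+,\qquad\gamma_-'(\theta)>t_+\ \text{ at points of }\Sigma\text{ on }\gamma_-.\tag{D.1}$$

Over $a\le\theta\le b$, consider the compact sets
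$$U=\Sigma\cap\{\gamma_+\le s\le\gamma_-\},\qquad U'=\Sigma\cap\{\gamma_-\le s\le\gamma_+\}.$$
Neither has a point with $\theta=a$ or $\theta=b$, because there both graphs lie in one cone.

If $U$ is nonempty, take a point of $U$ with the largest $\theta$. Apply Lemma 4.2 with small $\varepsilon$ and small $h>0$. Any strict inequality among $\gamma_+\le s\le\gamma_-$ persists at the new point, and any equality becomes the correct strict inequality by (D.1). The new point lies in $U$, a contradiction.

The same argument, with the smallest $\theta$ and $h<0$, shows that $U'$ is empty. Every point of $\Sigma$ on either graph would belong to $U\cup U'$, so there is none. ∎

## Appendix E. Proof of Lemma 4.4

By Lemma 4.1(2), the three lines $\psi_1,\psi_2,\psi_3$ cut nonempty chords from $G$. If two chords meet, or if one line separates the other two chords, a segment in $G$ meets all three lines.

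In the remaining case, choose signs so that each $\psi_a$ is negative on the other two chords. The caps $G_a=G\cap\{\psi_a\ge0\}$ are then pairwise disjoint. Indeed, a segment from a point of $G_a\cap G_b$ to the chord of $\psi_a$ would meet the chord of $\psi_b$ at a point where $\psi_a\ge0$.

By (M), for $a\ne b$ there is $t>0$ with $\psi_a+t\psi_b<0$ on $G$. By Lemma 4.1(2), the three functions therefore lie in three different cones. Two of these cones are not neighbours, say those of $\psi_1$ and $\psi_2$. Then $\varphi=\psi_1$ and $\psi=-t\psi_2$ lie in equal or neighbouring cones, and $\varphi<\psi$ on $G$.

Put $R=(\psi(X)-\varphi(X))^{-1/2}$. By Lemma 4.3, the operator $R\varphi(X)R$ has no spectrum in $[-1,0]$. Let $H_1$ and $H_2$ be the images under $R$ of its spectral subspaces for $(0,\infty)$ and $(-\infty,-1)$. Then $H$ is the direct sum of $H_1$ and $H_2$. Since $R\psi(X)R=R\varphi(X)R+I$, every unit vector $v\in H_a$ has $x_v\in G_a$.

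By Lemma 4.1(2), there is a unit vector $v$ with $x_v\in G_3$. Write $v=v_1+v_2$ with $v_a\in H_a$. Neither term vanishes, because the caps are disjoint. The unit vectors of $\operatorname{span}(v_1,v_2)$ give an ellipse in $G$ that meets all three caps, and hence all three lines. ∎

## Appendix F. Proof of Lemma 4.5

We first show that any finite subsystem of the required inequalities has a solution with $q(1)=1$. Such forms make up a five-dimensional affine space. If a finite subsystem had no solution, Helly's theorem would give one with at most six inequalities. By Farkas' lemma, after rescaling the functions,
$$\sum_{b=1}^n\psi_b\otimes\psi_b=\sum_{a=0}^m\varphi_a\otimes\varphi_a,\qquad m+n\le6,\tag{F.1}$$
where $\varphi_0=1$, each $\varphi_a$ is positive on $G$, and $\psi_b\in\mathcal K$.

For any three of the $\psi_b$, enlarge the ellipse of Lemma 4.4 slightly. This gives an ellipse $E$ on which all $\varphi_a$ are positive, with $q_E(\psi_b)<0$ for the three chosen functions. If $n\le3$, applying $q_E$ to (F.1) is already a contradiction.

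Suppose that $n\ge4$, so that $m\le2$. Add zero functions to make $m=2$. Two families of vectors with the same sum of tensor squares differ, after padding with zeros, by an orthogonal matrix. Hence
$$\psi_b=\sum_{a=0}^2o_{ab}\varphi_a,\qquad\sum_{b=1}^no_{ab}o_{a'b}=\delta_{aa'} .$$
The vectors $p_b=(o_{0b}o_{1b},\ o_{0b}o_{2b},\ o_{1b}o_{2b})\in\mathbb R^3$ thus sum to zero.

Follow the ray from $0$ in the direction $(1,1,1)$ to its last point in $\operatorname{conv}\{p_b\}$. This is a boundary point with nonnegative coordinates. By Carathéodory's theorem in a supporting plane, it is a convex combination $\sum_b\lambda_bp_b$ with at most three nonzero weights. Choose $E$ for the corresponding $\psi_b$. By (2.1),
$$0>\sum_b\lambda_bq_E(\psi_b)=\sum_{a,a'}\Big(\sum_b\lambda_bo_{ab}o_{a'b}\Big)q_E(\varphi_a,\varphi_{a'})\ge0,$$
which is again a contradiction.

So every finite subsystem has a nonzero solution. By compactness of the unit sphere of quadratic forms, the whole system has a nonzero solution $q$.

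Suppose that $q(1)=0$. Then $1$ is a local minimum of $q$, so $q(1,\cdot)=0$. For every $\varphi$ and large $t$, we get $q(\varphi)=q(\varphi+t)\ge0$. Thus $q$ vanishes on the open set $\mathcal K$, forcing $q=0$. Hence $q(1)>0$, and we normalize. ∎
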